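# Free Component Analysis by Projection: A Short Proof of the Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Nadakuditi showed that free random variables, self-adjoint or rectangular, can be recovered from an orthogonal mixture by optimizing free kurtosis or free entropy. Their proof for entropy rests on the theory of joint microstates entropy, including the theorem that additivity of entropy forces freeness. We give a short proof, under the same hypotheses, that uses only the entropy of a single variable. We map a sum of free variables monotonically to the free Gaussian law and project the result onto each summand. The inequalities of Jensen and Bessel then give the free entropy power inequality, and one commutation relation settles its equality case. The same argument covers both settings. We also prove the kurtosis guarantee and the identifiability condition in a few lines each.

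## 1. Introduction

Independent component analysis (ICA) (Comon, 1994) looks for the rotation of a whitened vector $\boldsymbol y=(y_1,\dots,y_s)^T$ whose coordinates are least Gaussian. Given a contrast $F$, such as absolute kurtosis or negative entropy, it solves

$$
\max_{\boldsymbol W}\ \sum_{i=1}^s F\big([\boldsymbol W^T\boldsymbol y]_i\big)\quad\text{subject to }\boldsymbol W\in O(s). \tag{1}
$$

Free component analysis (FCA), introduced by Wu and Nadakuditi (2019), poses the same problem for non-commutative random variables. Its contrasts are $|\kappa_4|$ and $-\chi$, where $\kappa_4$ is the free kurtosis and $\chi$ is the free entropy.

### 1.1 Known result: FCA recovers free sources

The main result of Wu and Nadakuditi is that the solutions of (1) are exactly the mixing matrix with its columns permuted and their signs changed. At most one source may be exceptional. For kurtosis, exceptional means $\kappa_4=0$. For entropy, it means that the source is the free analog of a Gaussian.

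The kurtosis guarantee is elementary. The entropy guarantee, which reaches the limit of identifiability, is the deep part. Its proof imports four theorems on the joint entropy $\chi(x_1,\dots,x_s)$: subadditivity, orthogonal invariance, additivity on free families, and the converse of the last. These come from Voiculescu's theory (see Hiai and Petz, 2000, Chapter 6) and from its rectangular version (Benaych-Georges, 2009). They show that an optimizer has free outputs, and a separate identifiability theorem completes the argument.

### 1.2 Our contribution: From joint entropy to the entropy of one variable

We prove the guarantees at full strength without joint entropy. The argument uses no random matrices, free Fisher information or semicircular flow. About $\chi$ we need only its integral formula for one variable and its maximizer at fixed variance. Neither fact involves freeness. Table 1 compares the proofs.

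**Table 1.** Ingredients of the two proofs.

| Statement | Wu and Nadakuditi | This paper |
|---|---|---|
| Entropy guarantee | Four theorems on joint entropy in each setting, then identifiability | One monotone map, then Jensen and Bessel |
| Identifiability | Zero patterns of orthogonal matrices, then a linear system of cumulants | One cumulant, expanded in two ways |
| Kurtosis guarantee | $\sum_i g_i^4\le1$ for a unit vector $g$ | The same estimate |

### 1.3 Insight: Transport the sum, then project

Here is an outline in the self-adjoint setting. Let $N$ be the entropy power, normalized so that $N(U)\le\|U\|^2$ in the $L^2$ norm, with equality for centered semicircular $U$. Let $X$ and $Z$ be free and centered, and put $Y=X+Z$. Choose an increasing $T$ such that $V=T(Y)$ is standard semicircular.

The conditional expectation $E_XV$ is a function of $X$ whose difference quotient is an average of the difference quotient of $T$. Entropy changes by the mean logarithm of the difference quotient. By Jensen's inequality, passing from $X$ to $E_XV$ therefore gains at least as much entropy as passing from $Y$ to $V$:

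$$
\|E_XV\|^2\ \ge\ N(E_XV)\ \ge\ N(X)/N(Y).
$$

The projections $E_XV$ and $E_ZV$ are orthogonal, so their squared norms add up to at most $1$. Hence $N(X)+N(Z)\le N(Y)$. Equality gives $V=E_XV+E_ZV$, and such a sum commutes with $Y$ only if it is a multiple of $Y$.

### 1.4 Discussion: Which ideas come from earlier work?

Deriving a contrast from the entropy power inequality is classical (Donoho, 1981; Huber, 1985). So is the kurtosis estimate, for which we claim no novelty. Characterizing semicircular variables by freeness after rotation goes back to Nica (1996).

The self-adjoint free entropy power inequality is due to Szarek and Voiculescu (1996), who used microstates and restricted Minkowski sums. Other routes use free Fisher information (Voiculescu, 1998) or limits of inequalities for real-rooted polynomials (Garza-Vargas, Srivastava and Stier, 2026). The latter paper and Hashemi and Hyun (2026) determine the equality cases at finite degree, using the Helton–Vinnikov theorem. Schultz (2008) treats equality for identically distributed free summands.

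The fact that conditional expectation intertwines difference quotients is due to Voiculescu (2000), and is closely related to the Markov kernels of Biane (1998). We reprove the case we need. The closest transport argument we know is Rioul's (2017) proof of Shannon's inequality. It maps Gaussians to the summands, whereas we map the sum to a Gaussian. Orthogonality of projections onto summands also drives the entropy inequalities of Artstein, Ball, Barthe and Naor (2004) and Shlyakhtenko (2007). To our knowledge, the argument of Section 1.3 and the rectangular entropy power inequality are new.

### 1.5 Organization

Section 2 states the results and Section 3 concludes. Appendix A fixes notation and lists the facts we quote. Appendix B proves the entropy power inequality, and Appendix C deduces the guarantees.

## 2. Main result: Recovery of free sources

### 2.1 Setup and assumptions

Throughout, $\varphi$ is a tracial state on a unital $*$-algebra $\mathcal X$. We observe

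$$
\boldsymbol y=\boldsymbol Q\boldsymbol x,\qquad \boldsymbol Q\in O(s),\qquad \boldsymbol x=(x_1,\dots,x_s)^T.
$$

We say that $\boldsymbol W$ *recovers the sources* if $\boldsymbol W=\boldsymbol Q\boldsymbol P$ for a signed permutation matrix $\boldsymbol P$.

#### 2.1.1 The self-adjoint setting

The $x_j$ are self-adjoint and free, with $\varphi(x_j)=0$ and $\varphi(x_j^2)=1$. A variable is *semicircular* if its free cumulants $\kappa_m$ vanish for all $m\ge3$.

#### 2.1.2 The rectangular setting

Let $p_1,p_2$ be projections with $p_1+p_2=1$ and $\rho_i=\varphi(p_i)>0$. Put $\varphi_i=\varphi(p_i\,\cdot\,)/\rho_i$. The $x_j$ lie in $p_1\mathcal Xp_2$, satisfy $\varphi_1(x_jx_j^*)=1$, and are free with amalgamation over $\operatorname{span}(p_1,p_2)$. Taking adjoints and rescaling if necessary, we assume $\rho_1\le\rho_2$. A variable is *free Poisson* if its rectangular cumulants $\kappa_m$ vanish for all even $m\ge4$.

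We use *Gaussian* to mean semicircular in the first setting and free Poisson in the second.

### 2.2 Recovery guarantees and identifiability

All statements hold in both settings.

**Theorem 1 (Recovery by free kurtosis).** *Suppose that $\kappa_4(x_j)=0$ for at most one $j$. Then $\boldsymbol W$ solves (1) with $F=|\kappa_4|$ if and only if it recovers the sources.*

**Theorem 2 (Recovery by free entropy).** *Suppose that $\chi(x_j)>-\infty$ for every $j$, and that at most one $x_j$ is Gaussian. Then $\boldsymbol W$ solves (1) with $F=-\chi$ if and only if it recovers the sources.*

**Theorem 3 (Identifiability).** *Suppose that at most one $x_j$ is Gaussian. If $\boldsymbol W\in O(s)$ and $\boldsymbol W^T\boldsymbol y$ has free components, then $\boldsymbol W$ recovers the sources.*

**Remark.** Whitening replaces an invertible mixing matrix $\boldsymbol A$ by the orthogonal matrix $(\boldsymbol A\boldsymbol A^T)^{-1/2}\boldsymbol A$. The theorems therefore cover invertible mixtures as well.

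### 2.3 The inequality behind the entropy guarantee

Define the *entropy power* by $N(x)=Ce^{2\chi(x)}$ in the self-adjoint setting and by $N(x)=Ce^{\chi(x)/(\rho_1\rho_2)}$ in the rectangular setting. The constant $C>0$ is fixed in Appendix A.3.

**Proposition 4.** *Let $X$ and $Z$ be free, centered variables with $N(X)>0$ and $N(Z)>0$. Then*

$$
N(X+Z)\ge N(X)+N(Z).
$$

*If equality holds, both $X$ and $Z$ are Gaussian.*

## 3. Conclusions and open problems

Recovery by free entropy follows from an inequality for each output separately. There is no need to show first that the outputs of an optimizer are free.

The proof also gives an explicit remainder, displayed in (8). It would be useful to turn this remainder into an error bound for FCA applied to matrices that are only approximately free.

## Appendix A. What does the proof need from free probability?

We quote four standard facts, labelled Facts 1–4.

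### A.1 Cumulants

In the self-adjoint setting, $\kappa_m(a_1,\dots,a_m)$ is the free cumulant. In the rectangular setting, $m$ is even and the same symbol denotes the rectangular cumulant of $a_1\otimes a_2^*\otimes\cdots\otimes a_{m-1}\otimes a_m^*$. We write $\kappa_m(a)=\kappa_m(a,\dots,a)$.

**Fact 1** (Nica and Speicher, 2006, Theorem 11.16; Benaych-Georges, 2009, Theorem 2.1). *The map $\kappa_m$ is multilinear over $\mathbb R$. It vanishes when its arguments belong to a free family and include two different members of it.*

Theorems 1 and 3 use nothing else.

### A.2 One notation for both settings

The definition of $\chi$ contains an operator norm cutoff, so a variable of finite entropy has a compactly supported law. For the entropy results we may therefore work in a von Neumann algebra $\mathcal M$ with faithful normal trace $\varphi$. We write $\|U\|=\varphi(U^*U)^{1/2}$.

*In the self-adjoint setting*, a variable is a self-adjoint $U\in\mathcal M$. Put $\mathcal D=\mathbb C1$ and $\Pi=1\otimes1$. Let $\nu_1^U=\nu_2^U$ be the law of $U$.

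*In the rectangular setting*, we identify $a\in p_1\mathcal Mp_2$ with $U=a+a^*$. A variable is thus a self-adjoint $U$ with $p_1U=Up_2$. Put

$$
\mathcal D=\operatorname{span}(p_1,p_2),\qquad \Pi=p_1\otimes p_2+p_2\otimes p_1.
$$

The identification preserves freeness over $\mathcal D$. Let $\nu_i^U$ be the law of $U$ under $\varphi_i$. Comparing moments shows that both laws are symmetric and that

$$
\nu_2^U=\lambda\nu_1^U+(1-\lambda)\delta_0,\qquad \lambda=\rho_1/\rho_2. \tag{2}
$$

Call a real function *admissible* if it is odd in the rectangular setting; there is no restriction in the self-adjoint setting. Bounded admissible Borel functions take variables to variables.

In both settings, $E_{\mathcal D}$ is the trace-preserving conditional expectation onto $\mathcal D$, and an element is *centered* if $E_{\mathcal D}$ annihilates it. We put $m_U=\nu_1^U\otimes\nu_2^U$.

### A.3 The entropy of one variable

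Define

$$
H(U)=\int\log|u-v|\,dm_U(u,v)\in[-\infty,\infty).
$$

**Fact 2** (Voiculescu, 1994, Proposition 4.5; Benaych-Georges, 2009, Section 5). *Up to an additive constant, $\chi=H$ in the self-adjoint setting. In the rectangular setting, if $\mu$ is the law of $aa^*$ under $\varphi_1$, then up to an additive constant*

$$
\chi(a)=\rho_1^2\iint\log|t-t'|\,d\mu(t)\,d\mu(t')+\rho_1(\rho_2-\rho_1)\int\log t\,d\mu(t).
$$

By (2) and symmetry, the last expression equals $2\rho_1\rho_2H(a+a^*)$.

**Fact 3** (Hiai and Petz, 2000, Section 5.3; Benaych-Georges, 2009, Theorem 2.3 and Section 5.8). *Let $S$ be a centered Gaussian with $\|S\|=1$. Then $H(S)$ is finite. Every variable $U$ with $\|U\|=1$ satisfies $H(U)\le H(S)$, with equality only if $U$ has the law of $S$.*

We normalize the entropy power as $N(U)=e^{2H(U)-2H(S)}$. Then, for real $c$,

$$
N(cU)=c^2N(U),\qquad N(U)\le\|U\|^2. \tag{3}
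$$

For $U\ne0$, equality holds in the second relation only if $U$ is Gaussian.

For an admissible $f$, put

$$
f^{[1]}(u,v)=\frac{f(u)-f(v)}{u-v},\qquad L_U(f)=\int\log\big|f^{[1]}\big|\,dm_U,
$$

with $f^{[1]}(u,u)=f'(u)$ when $f$ is a polynomial. Thus $H(f(U))=H(U)+L_U(f)$ whenever $H(U)$ is finite.

### A.4 Conditional expectations

**Fact 4 (Jensen's inequality;** Choi, 1974**).** *If $\mathcal E$ is a conditional expectation preserving a tracial state $\tau$, and $A$ is positive and invertible, then $\tau(\log\mathcal EA)\ge\tau(\log A)$.*

In the self-adjoint setting we only need the case where $A$ and $\mathcal EA$ are functions of commuting pairs, which is the scalar Jensen inequality.

Let $X$ and $Z$ be free. Let $\mathcal M_X$ be the von Neumann algebra generated by $\mathcal D$ and $X$, with trace-preserving conditional expectation $E_X$. Define $\mathcal M_Z$ and $E_Z$ likewise. A *reduced word* is a product

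$$
w=A_0B_1A_1\cdots B_nA_n,\qquad n\ge1,\quad A_k\in\mathcal M_X,\quad B_k\in\mathcal M_Z,
$$

in which all factors except possibly $A_0$ and $A_n$ are centered. Then

$$
E_Xw=0. \tag{4}
$$

Indeed, for $A\in\mathcal M_X$ we have $\varphi(Aw)=\varphi\big((A_nAA_0)B_1A_1\cdots B_n\big)$. Split $A_nAA_0$ into a centered element and an element of $\mathcal D$. Both terms vanish by the definition of freeness.

## Appendix B. Proof of Proposition 4

Put $Y=X+Z$. Let $R$ be its operator norm, and let $I=[-R,R]$.

### B.1 Projecting an increasing function of the sum

**Lemma 5.** *If $f$ is an admissible polynomial with $f'>0$ on $I$, then*

$$
\|E_Xf(Y)\|^2\ \ge\ N(X)\,e^{2L_Y(f)}.
$$

**Proof.** Treat $X$ and $Z$ as indeterminates over $\mathcal D$, subject in the rectangular setting to $p_1X=Xp_2$ and $p_1Z=Zp_2$. Expand $f(X+Z)$ into alternating products, and write each inner factor $B$ as $(B-E_{\mathcal D}B)+E_{\mathcal D}B$. Each product becomes a reduced word plus shorter products. By induction on length we get a formal identity with real coefficients,

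$$
f(X+Z)=G+(\text{a sum of reduced words}), \tag{5}
$$

where $G$ is a polynomial in $X$ and $\mathcal D$. By (4), $G=E_Xf(Y)$.

We claim that $G=g(X)$ for an admissible polynomial $g$. This is clear in the self-adjoint setting. In the rectangular setting, write $G=p_1g_1(X)+p_2g_2(X)$. The law $\nu_1^X$ has infinite support because $N(X)>0$. Hence the relations $p_iGp_i=0$ force $g_1$ and $g_2$ to be odd, and $G=G^*$ then forces $g_1=g_2$.

Let $\partial$ be the derivation defined by

$$
\partial X=\Pi,\qquad \partial Z=0,\qquad \partial\mathcal D=0,
$$

for the bimodule structure $P\cdot(A\otimes B)\cdot Q=PA\otimes BQ$. It respects the rectangular relations because $p_1\cdot\Pi=\Pi\cdot p_2$.

Applied to a reduced word, $\partial$ cuts one of the factors $A_k$ in two. In each resulting tensor, at least one side is again a reduced word. So (4) and (5) give

$$
(E_X\otimes E_X)\,\partial f(Y)=\partial g(X). \tag{6}
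$$

We read (6) in $\mathcal M\,\bar\otimes\,\mathcal M^{\mathrm{op}}$. For $U\in\{X,Y\}$ and an admissible polynomial $h$, the Leibniz rule gives

$$
\partial h(U)=h^{[1]}(U\otimes1,\,1\otimes U)\,\Pi.
$$

The two factors commute, since in the rectangular setting every monomial of $h^{[1]}$ has even total degree. Thus $\partial h(U)$ is a self-adjoint element of the corner cut out by $\Pi$. Let $\tau$ be the normalized trace of that corner. As $h^{[1]}$ is symmetric, the law of $\partial h(U)$ under $\tau$ is the law of $h^{[1]}$ under $m_U$.

In particular, $\partial f(Y)$ is positive and invertible in the corner. The map $E_X\otimes E_X$ restricts to a $\tau$-preserving conditional expectation there. Fact 4 and (6) yield

$$
L_X(g)=\tau\big(\log\partial g(X)\big)\ \ge\ \tau\big(\log\partial f(Y)\big)=L_Y(f).
$$

By (3), $\|g(X)\|^2\ge N(g(X))=N(X)e^{2L_X(g)}\ge N(X)e^{2L_Y(f)}$. ∎

### B.2 Proof of the inequality

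First, $\nu_1^Y$ has no atoms. If it had one at $c$, then $\delta=m_Y(\{(c,c)\})$ would be positive. Take an even polynomial $r$, nonnegative on $I$, with $\int_Ir=1$, and put $f(u)=u+\int_0^ur$. Then $|f|\le R+1$ on $I$ and $f^{[1]}\ge1$ on $I^2$. Lemma 5 gives

$$
(R+1)^2\ge N(X)\,(1+r(c))^{2\delta}.
$$

This is impossible, because $r(c)$ can be arbitrarily large.

Hence there is a bounded nondecreasing map $T$ on $I$ that carries $\nu_1^Y$ to $\nu_1^S$. In the rectangular setting both laws are symmetric, and we take $T$ odd. The variable $V=T(Y)$ has the same laws as $S$, so it is centered and $N(V)=\|V\|^2=1$. Since $m_Y$ gives no mass to the diagonal,

$$
L_Y(T)=H(S)-H(Y)\in(-\infty,\infty].
$$

Let $T_n$ be the Bernstein polynomials of $T$ on $I$. They are admissible, and they are nondecreasing and uniformly bounded on $I$. They converge to $T$ at its continuity points, and also at $0$ in the rectangular setting. So they converge almost everywhere for both $\nu_1^Y$ and $\nu_2^Y$.

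Apply Lemma 5 to $f_n(u)=T_n(u)+\varepsilon u$, where $\varepsilon>0$. We have $f_n(Y)\to V+\varepsilon Y$ in $L^2$. Since $f_n^{[1]}\ge\varepsilon$, Fatou's lemma gives $\liminf_nL_Y(f_n)\ge L_Y(T)$. Letting $n\to\infty$ and then $\varepsilon\to0$, we find that $N(Y)>0$ and

$$
\|E_XV\|^2\ge N(X)/N(Y). \tag{7}
$$

The same bound holds with $Z$ in place of $X$.

Put $V_X=E_XV$ and $V_Z=E_ZV$. These are centered and free, hence orthogonal. Each is an orthogonal projection of $V$, so

$$
\|V-V_X-V_Z\|^2=1-\|V_X\|^2-\|V_Z\|^2\ \le\ 1-\frac{N(X)+N(Z)}{N(Y)}. \tag{8}
$$

The left side is nonnegative, which proves the inequality.

### B.3 Proof of the equality case

Suppose that $N(Y)=N(X)+N(Z)$. Then (8) gives $V=V_X+V_Z$.

By the construction above, $V_X$ is an $L^2$ limit of polynomials $g(X)$, so it commutes with $X$. Likewise $V_Z$ commutes with $Z$. The relation $VY=YV$ therefore reduces to

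$$
V_XZ+V_ZX=XV_Z+ZV_X.
$$

Multiply on the right by $Z$ and apply $E_X$. The products $V_ZXZ$ and $ZV_XZ$ are reduced words, so (4) removes them. Equation (4) also shows that $E_X=E_{\mathcal D}$ on $\mathcal M_Z$. We are left with

$$
V_X\,E_{\mathcal D}(Z^2)=X\,E_{\mathcal D}(V_ZZ).
$$

In the self-adjoint setting this says that $V_X=cX$, with $c=\varphi(V_ZZ)/\varphi(Z^2)$. In the rectangular setting, multiplying on the right by $p_1$ gives $V_Xp_1=cXp_1$, with $c=\varphi_1(V_ZZ)/\varphi_1(Z^2)$. This $c$ is real because $V_ZZ$ is self-adjoint, so adding adjoints again gives $V_X=cX$.

By symmetry $V_Z=c'Z$, and the formula for $c$ shows that $c=c'$. Thus $V=cY$. As $N(V)=\|V\|^2=1$, it follows that

$$
N(X)+N(Z)=N(Y)=\|Y\|^2=\|X\|^2+\|Z\|^2.
$$

Both $X$ and $Z$ attain equality in (3), so both are Gaussian. ∎

## Appendix C. Proofs of the main results

Fix $\boldsymbol W\in O(s)$, and put $\boldsymbol G=(g_{ij})=\boldsymbol W^T\boldsymbol Q$. The outputs are

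$$
\hat x_i=[\boldsymbol W^T\boldsymbol y]_i=\sum_jg_{ij}x_j.
$$

The matrix $\boldsymbol W$ recovers the sources exactly when $\boldsymbol G$ is a signed permutation. Both contrasts are even, so the objective in (1) then equals $\sum_jF(x_j)$. For Theorems 1 and 2 it remains to show that every other $\boldsymbol G$ gives a strictly smaller value. For Theorem 3 we must show that no other $\boldsymbol G$ gives free outputs.

Assume from now on that $\boldsymbol G$ is not a signed permutation. Then some row $a$ has at least two nonzero entries. Each theorem allows at most one exceptional source, so we can choose $b$ such that

$$
0<|g_{ab}|<1\quad\text{and}\quad x_b\text{ is not exceptional}. \tag{9}
$$

### C.1 Proof of Theorem 1

By Fact 1, $\kappa_4(\hat x_i)=\sum_jg_{ij}^4\kappa_4(x_j)$. Every column satisfies $\sum_ig_{ij}^4\le\sum_ig_{ij}^2=1$. By (9), this is strict for $j=b$, and $\kappa_4(x_b)\neq0$. Therefore

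$$
\sum_i|\kappa_4(\hat x_i)|\le\sum_j\Big(\sum_ig_{ij}^4\Big)|\kappa_4(x_j)|<\sum_j|\kappa_4(x_j)|.\qquad∎
$$

**Remark.** The same estimate recovers one component at a time. For a unit vector $\boldsymbol w=\boldsymbol Q\boldsymbol g$,

$$
|\kappa_4(\boldsymbol w^T\boldsymbol y)|\le\sum_jg_j^4|\kappa_4(x_j)|\le\max_j|\kappa_4(x_j)|.
$$

If the maximum is positive, it is attained exactly when $\boldsymbol g=\pm\boldsymbol e_j$ for a maximizing index $j$. Orthogonality to the components already found removes their indices from the sum.

### C.2 Proof of Theorem 2

Apply Proposition 4 repeatedly to the nonzero terms of $\hat x_i$. With (3), this gives

$$
N(\hat x_i)\ge\sum_jg_{ij}^2N(x_j).
$$

The inequality is strict for $i=a$. To see this, first split $\hat x_a$ into the non-Gaussian term $g_{ab}x_b$ and the sum of the other terms, which has positive entropy power by (9). Concavity of the logarithm now gives

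$$
\sum_i\log N(\hat x_i)>\sum_i\sum_jg_{ij}^2\log N(x_j)=\sum_j\log N(x_j).
$$

Since $\chi$ is an increasing affine function of $\log N$, we conclude that $-\sum_i\chi(\hat x_i)<-\sum_j\chi(x_j)$. ∎

### C.3 Proof of Theorem 3

Suppose that the $\hat x_i$ are free. By (9), there is $k\ne a$ with $g_{kb}\ne0$. For every $m\ge3$, taken even in the rectangular setting, Fact 1 gives

$$
0=\kappa_m(x_b,\hat x_k,\hat x_a,\dots,\hat x_a)=g_{kb}\,g_{ab}^{\,m-2}\,\kappa_m(x_b).
$$

For the first equality, expand $x_b=\sum_ig_{ib}\hat x_i$ and note that every term contains both $\hat x_k$ and $\hat x_a$. For the second, expand the outputs in terms of the sources. Hence $x_b$ is Gaussian, contrary to (9). ∎

## References

S. Artstein, K. Ball, F. Barthe and A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* 17:975–982, 2004.

F. Benaych-Georges. Rectangular random matrices, entropy, and Fisher's information. *J. Operator Theory* 62:371–419, 2009. Numbering follows arXiv:math/0512081.

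P. Biane. Processes with free increments. *Math. Z.* 227:143–174, 1998.

M.-D. Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. *Illinois J. Math.* 18:565–574, 1974.

P. Comon. Independent component analysis, a new concept? *Signal Processing* 36:287–314, 1994.

D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, pages 565–608. Academic Press, 1981.

J. Garza-Vargas, N. Srivastava and Z. Stier. Finite free information inequalities. arXiv:2602.15822, 2026.

B. Hashemi and J. Hyun. When finite free curves split. arXiv:2609.10367, 2026.

F. Hiai and D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. American Mathematical Society, 2000.

P. J. Huber. Projection pursuit. *Ann. Statist.* 13:435–475, 1985.

A. Nica. $R$-transforms of free joint distributions and non-crossing partitions. *J. Funct. Anal.* 135:271–296, 1996.

A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

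O. Rioul. Yet another proof of the entropy power inequality. *IEEE Trans. Inform. Theory* 63, 2017. arXiv:1606.05969.

H. Schultz. Semicircularity, Gaussianity and monotonicity of entropy. *J. Operator Theory* 60:125–136, 2008.

D. Shlyakhtenko. A free analogue of Shannon's problem on monotonicity of entropy. *Adv. Math.* 208:824–833, 2007.

S. J. Szarek and D. Voiculescu. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. *Comm. Math. Phys.* 178:563–570, 1996.

D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, II. *Invent. Math.* 118:411–440, 1994.

D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, V. *Invent. Math.* 132:189–227, 1998.

D. Voiculescu. The coalgebra of the free difference quotient and free probability. *Int. Math. Res. Not.* 2000(2):79–106, 2000.

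H. Wu and R. R. Nadakuditi. Free component analysis: Theory, algorithms & applications. arXiv:1905.01713, 2019.
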